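\documentclass[onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}{\mathrm{supp}}
\newcommand{\rad}{\mathrm{rad}}
\renewcommand{\epsilon}{\varepsilon}

\title{Codes for the Z-channel above the Plotkin point:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $L\ge2$ and let $\tau_L=L^{-\frac1{L-1}}-L^{-\frac L{L-1}}$. Polyanskii and Zhang proved that the largest binary code, of unrestricted length, that is $(L-1)$-list-decodable from a fraction $\tau_L+\epsilon$ of adversarial asymmetric errors has size $\Theta_L(\epsilon^{-3/2})$ as $\epsilon\to0$. We give a short, self-contained proof. For the upper bound, we convert each codeword weight into an angle and apply the pigeonhole principle once. This gives at most $6L^2\epsilon^{-3/2}$ codewords for every $0<\epsilon\le1-\tau_L$. For the lower bound, we write down an explicit code and bound its radius by a product of conditional probabilities. The proof needs no recurrences, no case distinction between weight ranges and no concentration estimates.
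\end{abstract}

\section{Introduction}
The Z-channel is the binary channel whose errors go in one direction only: a one may arrive as a zero, but a zero arrives intact. We study its adversarial version, in which up to $\tau n$ ones of a length-$n$ codeword are turned into zeros. A code is $(L-1)$-list-decodable with radius $\tau$ if every output is consistent with fewer than $L$ codewords. Unique decoding is the case $L=2$.

For unique decoding from a fraction $1/4+\epsilon$ of symmetric errors, Plotkin's bound~\cite{Plo} allows only $O(\epsilon^{-1})$ codewords, however long they are. The Z-channel has the same threshold $1/4$. For list decoding on the Z-channel, the threshold between positive and zero rate is the \emph{Plotkin point}
\[
\tau_L=\max_{0\le w\le1}(w-w^L);
\]
see~\cite{LLP,ZBJ}. Let $M_L(\epsilon)$ be the largest size, over all lengths, of a code for the Z-channel that is $(L-1)$-list-decodable with radius $\tau_L+\epsilon$. The main theorem of Polyanskii and Zhang determines its order.

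\begin{theorem}[\cite{PZ}]\label{thm:main}
For every fixed $L\ge2$, we have $M_L(\epsilon)=\Theta_L(\epsilon^{-3/2})$ as $\epsilon\to0$. This order is attained by codes of length $\exp(O_L(\epsilon^{-3/2}))$.
\end{theorem}

We give a simpler proof of this theorem. The results of~\cite{PZ} below the Plotkin point are not considered here.

\section{Overview of our results and techniques}
Both halves of the proof rest on the function
\begin{equation}\label{eq:rho}
\rho(a,b):=b\,(1-a^{L-1}),\qquad 0\le a\le b\le1 .
\end{equation}
It is the relative radius that a list would have if it consisted of one word of relative weight $b$ and $L-1$ words of relative weight $a$, with independent supports.

\begin{enumerate}
\item (Upper bound.) By averaging, any $k=\Theta_L(\epsilon^{-1})$ codewords with relative weights in $[a,b]$ force $\rho(a,b)\ge\tau_L+\epsilon/2$, for a suitable $k$ (Lemma~\ref{lem:avg}). After an arctangent substitution, this forces $a$ and $b$ to be an angle $\Omega(\sqrt\epsilon)$ apart, wherever they lie in $[0,1]$ (Lemma~\ref{lem:angle}). Only an angle of $\pi$ is available, so the code has $O(k/\sqrt\epsilon)$ words (Theorem~\ref{thm:upper}).

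\item (Construction.) The coordinates are all binary arrays with $m$ columns and prescribed, distinct row sums. The codewords are the cells of the array. A list whose heaviest row has sum $j$ has relative radius at least $\rho\big(\frac{j-1}{m-1},\frac jm\big)$ (Lemma~\ref{lem:array}). For a suitable $m=\Theta_L(\epsilon^{-1})$, this exceeds $\tau_L+\epsilon$ for $\Theta_L(\sqrt m)$ values of $j$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Sec.~\ref{sec:list} contains the whole proof of Theorem~\ref{thm:main}. For $L=2$, the paper~\cite{PZ} also obtains explicit constants by separate arguments. In Sec.~\ref{sec:unique}, we use the same lemmas to match its lower bound and improve its upper bound.

\section{Relation to prior works}
The closest work is~\cite{PZ}, and we keep its outline: split a code by weight into $O_L(\epsilon^{-1/2})$ parts of size $O_L(\epsilon^{-1})$, and build a matching code from constant-weight layers. The proofs differ as follows.

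\begin{enumerate}
\item The upper bound in~\cite[Sec.~VI]{PZ} pads subcodes to constant weight and applies a bound from~\cite{LLP}. Small, moderate and large weights are then treated separately, the two outer ranges by inductions on nonlinear recurrences. Here Lemma~\ref{lem:angle} replaces all three cases and both recurrences. Padding is needed only to sharpen the constant for $L=2$.

\item The construction in~\cite[Sec.~VI]{PZ} repeats the layers to a common length and permutes their coordinates at random. Its analysis uses a coupling, Hoeffding's inequality, a union bound, and an expansion that depends on how a list is divided among the layers. We use the same layers but take their product, which makes them exactly independent. One inequality, Lemma~\ref{lem:array}, then covers every list.
\end{enumerate}

Several ingredients are older. Lemma~\ref{lem:avg} is a form of Plotkin's double counting~\cite{Plo}, carried out for constant-weight lists on the Z-channel in~\cite[Lemma~4]{LLP} and for nearly constant weights in~\cite{PZ}. The tangent substitution is the classical way to turn a fractional-linear map into a rotation. The layers, whose columns are all vectors of a given weight, were adapted in~\cite{PZ} from Alon, Bukh and Polyanskiy~\cite{ABP}. The latter authors also found the exponent $3/2$ for symmetric errors and list size two. As far as we recall, their construction for that case also combines independent blocks, and we claim no novelty for taking a product.

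For $L=2$, the upper bound appears in~\cite[Lemma~2]{LLP} as well, with leading constant $1/\sqrt3$. Its order also follows from a result of Klazar~\cite{Kla}, which sharpens one of Trotter and Winkler~\cite{TW}: among any events $E_1,\dots,E_N$ there are $i<j$ with $\Pr(E_i\setminus E_j)<1/4+O(N^{-2/3})$. To see the implication, take the supports of the codewords in order of decreasing weight. None of the results cited in this section is assumed below.

\section{Preliminaries}
A \emph{code} is a subset of $\{0,1\}^n$. The support of a word $\x$ is $\s(\x)$, and its \emph{relative weight} is $w(\x):=|\s(\x)|/n$. The \emph{Z-ball} with center $\y$ and radius $t$ consists of the words that can be turned into $\y$ by changing at most $t$ ones to zeros.

\begin{definition}[List-decodable code]
A code $\C\subseteq\{0,1\}^n$ is \emph{$(L-1)$-list-decodable with radius $\tau$} if no Z-ball of radius $\lceil\tau n\rceil$ contains $L$ codewords.
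\end{definition}

If a Z-ball contains $\x_1,\dots,\x_L$, then the support of its center lies in $\bigcap_i\s(\x_i)$, and the whole intersection is the best choice. So the least radius of such a ball, divided by $n$, is
\begin{equation}\label{eq:rad}
\rad(\x_1,\dots,\x_L):=\max_i w(\x_i)-\frac1n\Big|\bigcap_i\s(\x_i)\Big|\ \ge0 .
\end{equation}
A \emph{list} is a set of $L$ distinct codewords, and its \emph{radius} is~\eqref{eq:rad}. In a code that is $(L-1)$-list-decodable with radius $\tau$, every list has radius greater than $\tau$. Conversely, a code has this property whenever every list has radius at least $\tau+1/n$.

The function $w-w^L$ is maximized on $[0,1]$ at $w_*:=L^{-1/(L-1)}$. Thus
\begin{equation}\label{eq:wstar}
w_*^{L-1}=\frac1L,\qquad \tau_L=\frac{L-1}{L}\,w_* .
\end{equation}

\section{List-decodable codes above the Plotkin point}\label{sec:list}

\subsection{Upper bound}
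We first show that $\rho(a,b)$ must be large if many codewords have relative weights in $[a,b]$.

\begin{lemma}\label{lem:avg}
Let $\B\subseteq\{0,1\}^n$ consist of $k\ge1$ words with relative weights in $[a,b]\subseteq[0,1]$. If every list in $\B$ has radius at least $\tau\ge0$, then
\[
\rho(a,b)\ge\tau\Big(1-\frac1k\binom L2\Big).
\]
\end{lemma}

\begin{proof}
Draw $\x_1,\dots,\x_L$ independently and uniformly from $\B$. They are distinct with probability at least $1-\binom L2/k$, so $\E\,\rad(\x_1,\dots,\x_L)\ge\tau\big(1-\binom L2/k\big)$.

Let $p_s$ be the fraction of words in $\B$ with a one in coordinate $s$, so that $\frac1n\sum_sp_s=\E\,w(\x_i)$. By convexity and independence,
\[
\frac1n\,\E\Big|\bigcap_i\s(\x_i)\Big|
=\frac1n\sum_{s=1}^np_s^L
\ge\Big(\frac1n\sum_{s=1}^np_s\Big)^{L}
=\E\prod_iw(\x_i)
\ge a^{L-1}\,\E\max_iw(\x_i).
\]
By~\eqref{eq:rad}, $\E\,\rad(\x_1,\dots,\x_L)\le(1-a^{L-1})\,\E\max_iw(\x_i)\le\rho(a,b)$.
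\end{proof}

Next we change variables. Given $\eta>0$, define the \emph{angle} of a relative weight $w$ by
\[
\theta(w):=\arctan\frac{w/w_*-1}{\sqrt\eta}\ \in\Big(-\frac\pi2,\frac\pi2\Big).
\]

\begin{lemma}\label{lem:angle}
If $0\le a\le b\le1$ and $\rho(a,b)\ge\tau_L(1+\eta)$, then $\theta(b)-\theta(a)\ge\arctan\sqrt\eta$.
\end{lemma}

\begin{proof}
Write $a=w_*(1+\alpha)$ and $b=w_*(1+\beta)$. Since $\alpha\ge-1$, Bernoulli's inequality and~\eqref{eq:wstar} give
\[
1-a^{L-1}=1-\frac{(1+\alpha)^{L-1}}{L}\le\frac{L-1}{L}(1-\alpha).
\]
Hence $\rho(a,b)\le\tau_L(1+\beta)(1-\alpha)$, and the hypothesis yields
\[
\beta-\alpha\ge\eta+\alpha\beta .
\]
Let $d:=\theta(b)-\theta(a)\ge0$. We may assume $d<\pi/2$. Then $\cos d=\cos\theta(a)\cos\theta(b)\,(1+\alpha\beta/\eta)$ is positive, so $\eta+\alpha\beta>0$. The subtraction formula for the tangent now gives
\[
\tan d=\frac{\sqrt\eta\,(\beta-\alpha)}{\eta+\alpha\beta}\ge\sqrt\eta .\qedhere
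\]
\end{proof}

\begin{theorem}\label{thm:upper}
For all $L\ge2$ and $0<\epsilon\le1-\tau_L$, we have $M_L(\epsilon)\le6L^2\epsilon^{-3/2}$.
\end{theorem}

\begin{proof}
Let $\C$ be $(L-1)$-list-decodable with radius $\tau:=\tau_L+\epsilon\le1$. Put
\[
k:=\Big\lceil\frac{L(L-1)\tau}{\epsilon}\Big\rceil,\qquad
\eta:=\frac{\epsilon}{2\tau_L},\qquad
\phi:=\arctan\sqrt\eta ,
\]
so that
\begin{equation}\label{eq:k}
\tau\Big(1-\frac1k\binom L2\Big)\ge\tau-\frac\epsilon2=\tau_L(1+\eta).
\end{equation}
By Lemmas~\ref{lem:avg} and~\ref{lem:angle}, the lightest and the heaviest of any $k$ codewords have angles at least $\phi$ apart. So a half-open interval of length $\phi$ contains the angles of at most $k-1$ codewords. Since $\lceil\pi/\phi\rceil$ such intervals cover $(-\pi/2,\pi/2)$,
\[
|\C|\le(k-1)\lceil\pi/\phi\rceil .
\]
Finally, $k-1\le L^2/\epsilon$ and $\phi\ge\sin\phi=\sqrt{\epsilon/(2\tau_L+\epsilon)}\ge\sqrt{\epsilon/2}$. The latter gives $\lceil\pi/\phi\rceil\le1+\pi\sqrt{2/\epsilon}\le6/\sqrt\epsilon$.
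\end{proof}

\subsection{Construction}
Let $m\ge2$ and let $J\subseteq\{1,\dots,m-1\}$ be nonempty. Consider binary arrays with $m$ columns and with rows indexed by $J$. Let $\A$ be the set of all such arrays in which row $j$ has exactly $j$ ones, for every $j\in J$.

The code $\C(m,J)$ has one coordinate for each array in $\A$ and one codeword for each cell. The codeword records the entry of that cell in every array. Given two cells, some array in $\A$ has different entries in them, so the codewords are distinct. The size and the length of the code are therefore
\begin{equation}\label{eq:size}
M=m|J|,\qquad n=\prod_{j\in J}\binom mj\le2^M .
\end{equation}

\begin{lemma}\label{lem:array}
Consider a list in $\C(m,J)$, and let $j$ be the largest row index among its $L$ cells. Its radius is at least $\rho(a,b)$, where $a=\frac{j-1}{m-1}$ and $b=\frac jm$.
\end{lemma}

\begin{proof}
A codeword from row $i$ has relative weight $i/m$, so the first term in~\eqref{eq:rad} is $b$. The subtracted term is the probability that a uniformly random array in $\A$ has ones in all $L$ cells. The rows of this array are independent.

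Inspect the cells one at a time, starting in row $j$ and stopping if a zero appears. The first cell holds a one with probability $b$. A later cell, in a row $i$ where $t$ ones have already been seen, holds a one with conditional probability $(i-t)/(m-t)$. This ratio decreases in $t$. Either $i=j$ and $t\ge1$, or $i\le j-1$, and in both cases the ratio is at most $a$. So the subtracted term is at most $ba^{L-1}$.
\end{proof}

It remains to choose $m$ and $J$. Put $A:=w_*^{L-1}(1-w_*)$ and $B:=\binom L2$.

\begin{theorem}\label{thm:lower}
Fix $L\ge2$. As $\epsilon\to0$, there are codes $\C(m,J)$ that are $(L-1)$-list-decodable with radius $\tau_L+\epsilon$, have length $\exp(O_L(\epsilon^{-3/2}))$, and have size
\[
\Big(\frac{3\sqrt3\,A^2}{8\sqrt B}+o(1)\Big)\epsilon^{-3/2}.
\]
\end{theorem}

\begin{proof}
For large $m$, let $J$ be the set of integers $j$ with $B(j/m-w_*)^2\le A/(4m)$. Then $|J|\sim\sqrt{Am/B}$ and $J\subseteq\{2,\dots,m-2\}$. In particular $n\ge\binom m2$.

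For $j\in J$, let $a$ and $b$ be as in Lemma~\ref{lem:array}, so that $b-a=(1-b)/(m-1)$. The function $w-w^L$ has derivative zero at $w_*$ and second derivative at least $-2B$ on $[0,1]$. Hence $b-b^L\ge\tau_L-B(b-w_*)^2\ge\tau_L-A/(4m)$. Since $b\to w_*$ uniformly over $j\in J$ as $m\to\infty$,
\[
\rho(a,b)\ge b-ab^{L-1}
=b-b^L+\frac{b^{L-1}(1-b)}{m-1}
\ge\tau_L-\frac{A}{4m}+\frac{A-o(1)}{m}.
\]
As $1/n=o(1/m)$, Lemma~\ref{lem:array} shows that $\C(m,J)$ is $(L-1)$-list-decodable with radius $\tau_L+\epsilon_m$ for some $\epsilon_m\sim3A/(4m)$.

Given a small $\epsilon>0$, take the largest $m$ with $\epsilon_m\ge\epsilon$. Then $m\sim3A/(4\epsilon)$. By~\eqref{eq:size}, the size is $M\sim\sqrt{A/B}\,m^{3/2}$ and the length is at most $2^M$, as required.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Uniquely-decodable codes above the Plotkin point}\label{sec:unique}
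For $L=2$, the bounds in~\cite[Sec.~V]{PZ} are $M_2(\epsilon)\le(1+3\sqrt\epsilon+4\epsilon)\epsilon^{-3/2}+14$ for $\epsilon\le1/12$, and $M_2(\epsilon)\ge\big(\frac{3\sqrt3}{128}-o(1)\big)\epsilon^{-3/2}$ as $\epsilon\to0$. The next corollary contains both. Its proof borrows the padding step of~\cite{PZ}, which here doubles the angle.

\begin{corollary}\label{cor:unique}
For $0<\epsilon\le1/12$, we have $M_2(\epsilon)\le\epsilon^{-3/2}$. As $\epsilon\to0$,
\[
\frac{3\sqrt3}{128}-o(1)\le\epsilon^{3/2}M_2(\epsilon)\le\frac{\pi}{4\sqrt2}+o(1).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $A=1/4$ and $B=1$.

For the upper bounds, keep the notation from the proof of Theorem~\ref{thm:upper}; now $\eta=2\epsilon$. Take $k$ codewords, with least and greatest relative weights $a$ and $b$. Append $(b-a)n$ coordinates, filled so that each word has $bn$ ones. All the new words have relative weight
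\[
c:=\frac{b}{1+b-a}\in[a,b].
\]
The unnormalized radius of a pair is the size of the larger of the two differences of their supports, and appending coordinates cannot decrease it. So each new pair has radius at least $\tau/(1+b-a)$. Lemma~\ref{lem:avg} and~\eqref{eq:k} give
\[
\tau_2(1+\eta)\le(1+b-a)\,c(1-c)=c(1-a)=b(1-c).
\]
The last two expressions are $\rho(a,c)$ and $\rho(c,b)$. Applying Lemma~\ref{lem:angle} to each, we get $\theta(b)-\theta(a)\ge2\phi$. As before, it follows that $|\C|\le(k-1)\lceil\pi/(2\phi)\rceil$. Since $k-1\le(1+4\epsilon)/(2\epsilon)$ and $\phi\ge\sqrt{2\epsilon/(1+2\epsilon)}$,
\[
\epsilon^{3/2}|\C|\le(1+4\epsilon)\Big(\frac{\sqrt\epsilon}{2}+\frac{\pi\sqrt{1+2\epsilon}}{4\sqrt2}\Big).
\]
The right side tends to $\pi/(4\sqrt2)$ as $\epsilon\to0$. It increases with $\epsilon$, and at $\epsilon=1/12$ it is less than $\frac43(0.15+0.6)=1$.
\end{proof}

\section{Open problems}
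Our argument does not settle the following two questions from~\cite{PZ}.
\begin{enumerate}
\item What is the leading constant in Theorem~\ref{thm:main}? The bounds in Corollary~\ref{cor:unique} leave a gap already for $L=2$.
\item How large can a length-$n$ code be when its radius is exactly $\tau_L$? The answer conjectured in~\cite{PZ} is $\Theta_L(n^{3/2})$. The codes of Theorem~\ref{thm:lower} are far too long to give such a lower bound.
\end{enumerate}

\end{document}
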